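# Linear Quadratic Mean Field Games with Quantile-Dependent Costs and Non-Gaussian Populations: The Critical Level and the Constant $1-1/e$

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the scalar linear quadratic mean field game of Gao and Malhamé, in which the tracking weight increases with the $\alpha$-quantile of the population. The noise is nondegenerate, and the initial distribution is arbitrary with finite variance. To the shape of this distribution we associate an explicit critical level $\alpha^*\in[1/2,1)$. We prove that the equilibrium is unique for all horizons, model coefficients and initial means if and only if $\alpha\ge\alpha^*$. For every smaller $\alpha$, some parameter values give at least three equilibria. We then show that the largest critical level of a log-concave distribution is exactly $1-1/e$, by strengthening Grünbaum's inequality to a monotonicity property along the heat flow. No quantile level guarantees uniqueness for all initial distributions. If the quantile is replaced by the expected shortfall, every level does.

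**Keywords** Mean field games, quantile, uniqueness, log-concavity, Grünbaum's inequality

## 1 Introduction

Mean field game (MFG) theory [10, 13] replaces a game among many weakly coupled agents by a fixed point problem for one representative agent. In linear quadratic models the coupling is usually through the population mean. Couplings through a quantile have been studied in [5, 6, 17]. Gao and Malhamé [7] placed the quantile in the cost coefficient: each agent tracks the mean, with a weight that increases with the $\alpha$-quantile of the population. Their initial states are Gaussian, so the quantile reduces to a combination of the mean and the standard deviation.

A quantile also responds to the shape of a distribution, which the Gaussian assumption holds fixed. In this work we ask how the shape of the initial population determines the levels $\alpha$ at which the equilibrium is unique. Write the initial state as $\mu_0+\xi$, where $\xi$ is centered with finite variance, and let $N$ be an independent standard normal variable. Define the *critical level*

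$$
\alpha^*(\xi):=\sup_{\tau>0}\ \mathbb P\big(Y_\tau+\mathbb E[\xi\mid Y_\tau]\le 0\big),\qquad Y_\tau:=\xi+\sqrt\tau\,N. \tag{1}
$$

For nondegenerate noise we prove the following.

- The equilibrium is unique for all horizons, model coefficients and $\mu_0$ if and only if $\alpha\ge\alpha^*(\xi)$ (Theorem 5.4).
- If $\xi$ has a log-concave density, or only a log-concave survival function, then $\alpha^*(\xi)\le 1-1/e\approx0.632$. The exponential distribution attains this value (Theorem 4.2).
- In general $\alpha^*(\xi)$ can be arbitrarily close to $1$. With the expected shortfall in place of the quantile, the equilibrium is unique for every $\alpha$ and every such $\xi$ (Corollaries 5.5 and 5.6).

Feedback has two effects on a non-Gaussian population. It contracts the population, and it increases the share of Gaussian noise in the states. For a skewed population the second effect can raise the quantile, even one that lies above the mean (Example 6.3). The uniqueness proof uses coordinates in which both effects obey a comparison principle.

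The closest work is [7], which gives existence and uniqueness for Gaussian initial states under smallness conditions on the horizon. The ranking games of [5] also have Gaussian initial states, and there the quantile is a target rather than a weight. Uniqueness on arbitrary horizons is usually obtained from Lasry–Lions monotonicity [13], displacement monotonicity [14], or the conditions of Graber and Mészáros [8]; see [1] for examples of non-uniqueness. These conditions are uniform in the initial distribution, so by Corollary 5.5 they cannot give the criterion above. The constant $1/e$ comes from the classical bound $\mathbb P(\xi\ge0)\ge1/e$, which goes back to Grünbaum [9] in convex geometry and is standard in reliability theory [2]. That bound locates the quantile relative to the mean, whereas uniqueness requires the stronger statement in Theorem 4.2.

Section 2 states the problem, and Section 3 reduces it to a boundary value problem. Section 4 treats the critical level of symmetric and log-concave distributions. Section 5 contains the existence, uniqueness and multiplicity results. Examples follow in Section 6 and open questions in Section 7. Two inequalities are proved in the Appendix.

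## 2 Problem Statement

For $\alpha\in(0,1)$, the $\alpha$-quantile of a random variable $X$ is $\mathcal Q_X(\alpha):=\inf\{z:\mathbb P(X\le z)\ge\alpha\}$. It commutes with increasing affine maps, and Chebyshev's inequality gives

$$
|\mathcal Q_X(\alpha)-\mathbb EX|\le C_\alpha\sqrt{\operatorname{Var}X},\qquad C_\alpha:=\min\{\alpha,1-\alpha\}^{-1/2}. \tag{2}
$$

We work with the infinite population model of [7]. The representative agent has the dynamics

$$
dx(t)=(ax(t)+bu(t))\,dt+\sigma\,dw(t),\qquad x(0)=\mu_0+\xi,\qquad t\in[0,T]. \tag{3}
$$

Here $w$ is a standard Brownian motion. Throughout the paper, $\xi$ is independent of $w$, $\mathbb E\xi=0$ and $V_0:=\mathbb E\xi^2<\infty$. A control is admissible if it is progressively measurable for the filtration of $(\xi,w)$ and $\mathbb E\int_0^Tu^2dt<\infty$. Given deterministic functions $\bar x$ and $q^\alpha$, the cost is

$$
J(u)=\mathbb E\int_0^T\Big(q^\alpha_t\,(x(t)-\bar x(t))^2+r\,u(t)^2\Big)dt. \tag{4}
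$$

An *equilibrium* is an admissible control $u^*$, with state $x^*$, that minimizes (4) when these functions are frozen at

$$
\bar x(t)=\mathbb Ex^*(t),\qquad q_t^\alpha=q\big(1+e^{\mathcal Q_{x^*(t)}(\alpha)}\big). \tag{5}
$$

Controls that agree $dt\otimes d\mathbb P$-almost everywhere are identified. By *the parameters* we mean

$$
a,\mu_0\in\mathbb R,\qquad b\ne0,\qquad r,\sigma,T>0,\qquad q\ge0, \tag{6}
$$

and we write $k:=b^2/r$. The problem is to find all pairs $(\xi,\alpha)$ for which the equilibrium is unique for every choice of the parameters.

## 3 Mean Field Game Solution

The best response is computed as in [7, Section 3]. Let $u^*$ be an equilibrium. The function $q^\alpha$ is measurable, and it is bounded by (2). The tracking problem therefore has the unique optimal control $u^*=-\frac br(\Pi x^*+s)$ (see [18, Chapter 6]), where

$$
-\dot\Pi=2a\Pi-k\Pi^2+q^\alpha,\quad \Pi_T=0,\qquad -\dot s=(a-k\Pi)s-q^\alpha\bar x,\quad s_T=0. \tag{7}
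$$

Put $p:=\Pi\bar x+s$. Then $\dot{\bar x}=a\bar x-kp$, and (7) gives $\dot p=-ap$ with $p(T)=0$. Hence $p\equiv0$, $\bar x(t)=e^{at}\mu_0$ and $u^*=-\frac br\Pi(x^*-\bar x)$.

The variance no longer determines the quantile, so we follow the whole distribution. Let

$$
g(\tau):=\mathcal Q_{Y_\tau}(\alpha),\qquad\tau>0.
$$

For a positive continuous function $\phi$ on $[0,T]$ and $t\in(0,T]$, define

$$
\tau_\phi(t):=\sigma^2\int_0^t\frac{ds}{\phi(s)^2},\qquad G_\phi(t):=\phi(t)\,g(\tau_\phi(t)),\qquad q_\phi(t):=q\big(1+\exp[e^{at}\mu_0+G_\phi(t)]\big). \tag{8}
$$

Take $\phi(t)=\exp\int_0^t(a-k\Pi_s)\,ds$. The closed-loop deviation from the mean is

$$
x^*(t)-\bar x(t)=\phi(t)\Big(\xi+\sigma\int_0^t\frac{dw(s)}{\phi(s)}\Big),
$$

which has the law of $\phi(t)Y_{\tau_\phi(t)}$. Thus $q^\alpha_t=q_\phi(t)$ for $t>0$. The same substitution linearizes the Riccati equation, and we obtain the following result.

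**Lemma 3.1 (MFG Solutions).** *Equilibria are in one-to-one correspondence with the positive functions $\phi$ on $[0,T]$ that have a Lipschitz derivative and solve*

$$
\ddot\phi=(a^2+kq_\phi)\,\phi\ \text{ a.e.},\qquad\phi(0)=1,\qquad\dot\phi(T)=a\phi(T). \tag{9}
$$

*The equilibrium associated with $\phi$ is $u^*=-\frac br\Pi_t(x^*-e^{at}\mu_0)$, where $\Pi=(a-\dot\phi/\phi)/k$.*

*Proof.* We have shown that every equilibrium has this form. Conversely, let $\phi$ solve (9) and put $\bar x=e^{at}\mu_0$. Then $\Pi$ and $s=-\Pi\bar x$ solve (7) with $q^\alpha=q_\phi$. So the stated feedback is optimal, and the formula for the closed-loop deviation gives (5). Finally, $x^*(t)$ has positive variance for $t>0$, so the control determines $\Pi$ and hence $\phi$. ∎

We next change coordinates. Suppose that $\phi>0$ solves $\ddot\phi=\omega\phi$ with $\phi(0)=1$, for some bounded function $\omega$. Set $\chi:=\phi\tau_\phi$ and $\theta:=1/\tau_\phi=\phi/\chi$. Differentiation gives

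$$
\ddot\chi=\omega\chi,\quad\chi(0)=0,\quad\dot\chi(0)=\sigma^2,\qquad\dot\theta=-\frac{\sigma^2}{\chi^2},\qquad G_\phi=\chi\,h(\theta), \tag{10}
$$

where

$$
h(\theta):=\theta\,g(1/\theta)=\mathcal Q_{\theta\xi+\sqrt\theta N}(\alpha),\qquad\theta>0.
$$

Thus $h(\theta)$ is the $\alpha$-quantile at time $\theta$ of a Brownian motion with the random drift $\xi$. The time inversion that links this process to the heat flow is classical; see [12] for its role in stochastic localization.

**Lemma 3.2 (Quantile Curves).**

*(a) The function $h$ is continuously differentiable and $h(0+)=0$. It is nondecreasing if and only if $\alpha\ge\alpha^*(\xi)$. In that case $h\ge0$ and $g\ge0$.*

*(b) For $M\ge1$ let $\mathcal B_M:=\{\phi\in C[0,T]:1/M\le\phi\le M\}$. There is a constant $C$, depending only on $M,\sigma,T,\alpha$ and the law of $\xi$, such that for $\phi,\tilde\phi\in\mathcal B_M$ and $t\in(0,T]$,*

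$$
|G_\phi(t)|\le C,\qquad|G_\phi(t)-G_{\tilde\phi}(t)|\le C\sup_{s\le t}|\phi(s)-\tilde\phi(s)|. \tag{11}
$$

*Proof.* (a) Let $\gamma_\tau$ be the centered Gaussian density of variance $\tau$. The density $p_\tau(y)=\mathbb E\gamma_\tau(y-\xi)$ of $Y_\tau$ is smooth and positive. Put

$$
m_\tau(y):=\mathbb E[\xi\mid Y_\tau=y]=\frac{\mathbb E[\xi\gamma_\tau(y-\xi)]}{p_\tau(y)}.
$$

Differentiating under the expectation gives Tweedie's formula $m_\tau(y)=y+\tau p_\tau'(y)/p_\tau(y)$ (see [4]), and also $m_\tau'(y)=\operatorname{Var}(\xi\mid Y_\tau=y)/\tau\ge0$. So $y+m_\tau(y)$ is strictly increasing in $y$ and has exactly one zero $y_\tau$. Therefore

$$
\alpha^*(\xi)=\sup_{\tau>0}\mathbb P(Y_\tau\le y_\tau). \tag{12}
$$

The heat equation gives $\partial_\tau\mathbb P(Y_\tau\le y)=\frac12p_\tau'(y)$. The implicit function theorem, applied to $\mathbb P(Y_\tau\le g(\tau))=\alpha$, then yields

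$$
2\tau g'(\tau)=g(\tau)-m_\tau(g(\tau)),\qquad2h'(1/\tau)=g(\tau)+m_\tau(g(\tau)). \tag{13}
$$

Hence $h'(1/\tau)\ge0$ if and only if $g(\tau)\ge y_\tau$, that is, $\alpha\ge\mathbb P(Y_\tau\le y_\tau)$. By (2), $|h(\theta)|\le C_\alpha(\theta^2V_0+\theta)^{1/2}$, so $h(0+)=0$.

(b) Let $Z=|\xi-y|$. Since $\gamma_\tau$ decreases on $[0,\infty)$, the covariance of $Z$ and $\gamma_\tau(Z)$ is nonpositive. Thus

$$
|m_\tau(y)-y|\le\frac{\mathbb E[Z\gamma_\tau(Z)]}{\mathbb E\gamma_\tau(Z)}\le\mathbb E|\xi-y|. \tag{14}
$$

By (2), (13) and (14), both $g$ and $\tau g'$ are bounded on $(0,\sigma^2M^2T]$. On this interval $g$ is therefore Lipschitz as a function of $\log\tau$. Now (11) follows from

$$
|\log\tau_\phi(t)-\log\tau_{\tilde\phi}(t)|\le2\sup_{s\le t}|\log\phi(s)-\log\tilde\phi(s)|.\qquad∎
$$

## 4 Special Cases with Symmetric and Log-Concave Distributions

By (1), $\alpha^*(\lambda\xi)=\alpha^*(\xi)$ for $\lambda>0$. So the critical level depends only on the shape of the initial distribution.

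**Proposition 4.1 (Range of the Critical Level).** *If $\xi$ is symmetric, then $\alpha^*(\xi)=1/2$. In general,*

$$
\max\{\tfrac12,\ \mathbb P(\xi<0)\}\le\sup_{\tau>0}\mathbb P(Y_\tau\le0)\le\alpha^*(\xi)<1. \tag{15}
$$

*Proof.* If $\xi$ is symmetric, then $m_\tau(0)=0$. Hence $y_\tau=0$, and (12) gives $1/2$.

To prove $\alpha^*<1$ we may assume $\xi\not\equiv0$. Choose $y>0$ with $\delta:=\mathbb P(y<\xi<2y)>0$. The sign of $y+m_\tau(y)$ is that of

$$
\mathbb E\big[(\xi+y)e^{-(\xi-y)^2/2\tau}\big]\ge2y\delta\,e^{-y^2/2\tau}-\mathbb E|\xi|\,e^{-2y^2/\tau}.
$$

The right side is positive for all $\tau$ below some $\tau_1>0$. For these $\tau$ we have $y_\tau<y$, so $\mathbb P(Y_\tau>y_\tau)\ge\delta/2$.

Next, (14) gives $m_\tau(0)\ge-\mathbb E|\xi|$. Since $m_\tau$ is nondecreasing, $y_\tau\le\mathbb E|\xi|$. For $\tau\ge\tau_1$ it follows that

$$
\mathbb P(Y_\tau>y_\tau)\ge\mathbb P(\xi\ge0)\,\mathbb P\big(N>\mathbb E|\xi|/\sqrt{\tau_1}\big)>0.
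$$

This proves $\alpha^*<1$.

Lemma 3.2(a) with $\alpha=\alpha^*$ gives $g\ge0$, which is the middle inequality in (15). The first inequality follows by letting $\tau\to\infty$ and $\tau\to0$. ∎

We now use Prékopa's theorem [15], by which a convolution of log-concave functions is log-concave. In particular, a log-concave density has a log-concave survival function $S(y):=\mathbb P(\xi>y)$.

**Theorem 4.2 (Log-Concave Distributions).** *If the survival function of $\xi$ is log-concave, then*

$$
\alpha^*(\xi)\le1-1/e.
$$

*Equivalently, for every $\alpha\in[1-1/e,1)$, the $\alpha$-quantile of $\theta\xi+\sqrt\theta N$ is nondecreasing in $\theta$. Equality holds when $\xi+1$ is a standard exponential variable.*

*Proof.* Fix $\alpha>1-1/e$ and put $\beta:=1-\alpha<1/e$. By Lemma 3.2(a), it suffices to show that $g(\tau)/\tau$ is nonincreasing.

Replacing $\xi$ by $Y_\varepsilon$ preserves the hypothesis and replaces $g(\tau)$ by $g(\tau+\varepsilon)$. Since $g$ is continuous and we can let $\varepsilon\to0$, we may assume that $S$ is smooth, positive and strictly decreasing.

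The survival function $S_\tau$ of $Y_\tau$ is log-concave, and $S_\tau(Y_\tau)$ is uniform on $(0,1)$. As in the classical proof of the $1/e$ bound [2], Jensen's inequality gives $\log S_\tau(0)\ge\mathbb E\log S_\tau(Y_\tau)=-1$. Hence $g>0$.

Fix $\tau_1>0$, let $c:=g(\tau_1)/\tau_1>0$, and define

$$
W(x):=\int_{-x}^xe^{cy}\,(S(y)-\beta)\,dy,\qquad x\ge0. \tag{16}
$$

We have $\gamma_\tau(y-c\tau)=e^{cy-c^2\tau/2}\gamma_\tau(y)$ and $\gamma_\tau(y)=\tau^{-1}\int_{|y|}^\infty x\gamma_\tau(x)\,dx$. Fubini's theorem therefore gives

$$
\mathbb P(Y_\tau>c\tau)-\beta=\int_{\mathbb R}(S(y)-\beta)\gamma_\tau(y-c\tau)\,dy=\frac{e^{-c^2\tau/2}}{\tau}\int_0^\infty W(x)\,x\gamma_\tau(x)\,dx. \tag{17}
$$

By Lemma 8.2, $W'(x)<0$ at every $x>0$ where $W(x)\le0$. Also $W(x)\to-\infty$ as $x\to\infty$. So there is $x_0\in[0,\infty)$ with $W\ge0$ on $[0,x_0]$ and $W\le0$ on $[x_0,\infty)$.

We finish with the simplest case of the variation diminishing argument [11]. The quantity (17) has the sign of

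$$
H(\tau):=\int_0^\infty W(x)\,x\,e^{(x_0^2-x^2)/2\tau}\,dx.
$$

For every $x$ the integrand is nonincreasing in $\tau$, and $H(\tau_1)=0$ by the choice of $c$. For $\tau>\tau_1$ we obtain $\mathbb P(Y_\tau>c\tau)\le\beta$. This means $g(\tau)/\tau\le c=g(\tau_1)/\tau_1$, as required.

For the exponential distribution, $\mathbb P(\xi<0)=1-1/e$, so equality follows from (15). ∎

## 5 Existence and Uniqueness of Solutions

This section shows that $\alpha^*(\xi)$ is the exact threshold for uniqueness in (9). We first record existence. As in [7] we use Schauder's theorem, applied here to nonnegative gains.

**Proposition 5.1 (Existence).** *An equilibrium exists for every $\xi$, every $\alpha\in(0,1)$ and all parameters (6).*

*Proof.* For a continuous $\Pi\ge0$, let $\phi(t)=\exp\int_0^t(a-k\Pi)$. Then $\phi(t)/\phi(s)\le e^{|a|T}$ for $s\le t$. Hence $\phi(t)Y_{\tau_\phi(t)}$ has variance at most $e^{2|a|T}(V_0+\sigma^2T)$. By (2), $0\le q_\phi\le q^*$ for a constant $q^*$ independent of $\Pi$.

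Let $\mathcal T(\Pi)$ be the solution of the Riccati equation in (7) with coefficient $q_\phi$. By comparison, $0\le\mathcal T(\Pi)\le q^*Te^{2|a|T}$. So $\mathcal T$ maps the closed convex set

$$
K:=\{\Pi\in C[0,T]:0\le\Pi\le q^*Te^{2|a|T}\}
$$

into itself. Its image is uniformly Lipschitz, hence relatively compact. It is continuous by (11) and Gronwall's inequality. Schauder's theorem gives a fixed point, and the corresponding $\phi$ solves (9). ∎

**Proposition 5.2 (Uniqueness).** *If $\alpha\ge\alpha^*(\xi)$, then for all parameters (6) there is at most one equilibrium.*

*Proof.* By Lemma 3.2(a), $h$ is nonnegative and nondecreasing. Let $\phi_1,\phi_2$ solve (9). Write $G_j=G_{\phi_j}$ and $\omega_j=a^2+kq_{\phi_j}$, and let $\chi_j,\theta_j$ be as in (10). The functions $G_j$ and $\omega_j$ are nonnegative and bounded. By the mean value theorem,

$$
\omega_2-\omega_1=\lambda\,(G_2-G_1) \tag{18}
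$$

for a bounded function $\lambda\ge0$.

Suppose first that $\dot\phi_1(0)=\dot\phi_2(0)$. Then

$$
\phi_2(t)-\phi_1(t)=\int_0^t(t-s)(\omega_2\phi_2-\omega_1\phi_1)(s)\,ds.
$$

By (11), (18) and Gronwall's inequality for $\sup_{s\le t}|\phi_2(s)-\phi_1(s)|$, we get $\phi_1=\phi_2$.

After relabeling, it remains to exclude $\delta:=(\dot\phi_2(0)-\dot\phi_1(0))/\sigma^2>0$. As $t\to0$ we have $\phi_j=1+\dot\phi_j(0)t+O(t^2)$ and $\chi_j=\sigma^2t+O(t^3)$. Hence

$$
\theta_j(t)=\frac1{\sigma^2t}+\frac{\dot\phi_j(0)}{\sigma^2}+O(t),\qquad\lim_{t\to0}(\theta_2-\theta_1)=\delta.
$$

Therefore $t_*:=\sup\{t\le T:\theta_2>\theta_1\text{ on }(0,t]\}$ is positive.

Put $z:=\chi_2-\chi_1$. On $(0,t_*]$, the monotonicity of $h$ gives

$$
G_2-G_1=\chi_2\big(h(\theta_2)-h(\theta_1)\big)+z\,h(\theta_1)\ge z\,h(\theta_1). \tag{19}
$$

Together with (10) and (18), this yields

$$
\ddot z=\omega_2z+\chi_1(\omega_2-\omega_1)\ge(\omega_2+\lambda G_1)\,z,\qquad z(0)=\dot z(0)=0.
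$$

The coefficient $\omega_2+\lambda G_1$ is nonnegative and bounded by a constant $C$. So $z^-:=\max\{-z,0\}$ satisfies $z^-(t)\le C\int_0^t(t-s)z^-(s)\,ds$. Gronwall's inequality gives $z\ge0$ on $[0,t_*]$. Consequently

$$
\dot\theta_2-\dot\theta_1=\sigma^2\big(\chi_1^{-2}-\chi_2^{-2}\big)\ge0\quad\text{on }(0,t_*].
$$

Thus $\theta_2(t_*)-\theta_1(t_*)\ge\delta$, which forces $t_*=T$.

Now (19) and (18) give $\omega_2\ge\omega_1$ on $(0,T]$. The Wronskian $\dot\phi_2\phi_1-\dot\phi_1\phi_2$ equals $\sigma^2\delta>0$ at $t=0$, and its derivative is $(\omega_2-\omega_1)\phi_1\phi_2\ge0$. But the terminal condition in (9) makes it vanish at $t=T$. This is a contradiction. ∎

For the converse we use a rapidly growing mean, which concentrates the quantile-dependent weight near the terminal time.

**Proposition 5.3 (Multiplicity).** *Let $0<\alpha<\alpha^*(\xi)$, and fix any $b\ne0$ and $r,\sigma,T>0$. There exist $a,\mu_0,q>0$ for which the game has at least three equilibria.*

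*Proof.* By Lemma 3.2(a), there are $0<\vartheta_1<\vartheta_2$ and $\eta\in\mathbb R$ with $h(\vartheta_1)>\eta>h(\vartheta_2)$.

*Step 1: choice of $a$.* For $a>0$ and $\vartheta>0$, set $L:=\sigma^2\sinh(aT)/a$ and

$$
\psi_\vartheta(t):=\frac{\sinh(a(T-t))+\vartheta L\sinh(at)}{\sinh(aT)}.
$$

This function is positive on $[0,T]$ and solves $\ddot\psi=a^2\psi$ with $\psi(0)=1$ and $\psi(T)=\vartheta L$. By (10), the associated functions satisfy $\chi(T)=L$ and $\theta(T)=\vartheta$. This and a direct computation give

$$
G_{\psi_\vartheta}(T)=Lh(\vartheta),\qquad\dot\psi_\vartheta(T)-a\psi_\vartheta(T)=\vartheta\sigma^2e^{-aT}-\sigma^2/L. \tag{20}
$$

Define

$$
D(\vartheta):=\vartheta\sigma^2e^{-aT}-\sigma^2/L+\vartheta L\,e^{L(h(\vartheta)-\eta)}.
$$

As $a\to\infty$, we have $L\to\infty$ and $Le^{-aT}\le\sigma^2/(2a)\to0$. Hence $LD(\vartheta_1)\to+\infty$ and $LD(\vartheta_2)\to-\sigma^2$. Fix $a$ such that $D(\vartheta_1)>0>D(\vartheta_2)$.

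Since $h(0+)=0$, we have $D(0+)=-\sigma^2/L<0$. Also $D(\vartheta)>0$ for large $\vartheta$. So we can choose $\vartheta_0\in(0,\vartheta_1)$ and $\vartheta_3>\vartheta_2$ with

$$
D(\vartheta_0)<0,\qquad D(\vartheta_1)>0,\qquad D(\vartheta_2)<0,\qquad D(\vartheta_3)>0. \tag{21}
$$

*Step 2: choice of $q$.* For $\mu_0>0$, define $q$ by

$$
kq\int_0^T\exp(e^{as}\mu_0)\,ds=e^{-L\eta}.
$$

Let $\pi$ be the probability measure on $[0,T]$ with density proportional to $\exp(e^{as}\mu_0)$. Then

$$
kq_\phi(s)\,ds=kq\,ds+e^{G_\phi(s)-L\eta}\,\pi(ds). \tag{22}
$$

As $\mu_0\to\infty$, we have $q\to0$, and $\pi$ converges weakly to the unit mass at $T$.

*Step 3: shooting.* Choose $M$ such that $2/M\le\psi_\vartheta\le M/2$ for all $\vartheta\in[\vartheta_0,\vartheta_3]$. On $\mathcal B_M$ consider the map

$$
\mathcal S_\vartheta(\phi)(t):=\psi_\vartheta(t)+\int_0^t\frac{\sinh(a(t-s))}{a}\,kq_\phi(s)\phi(s)\,ds.
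$$

By (11) and (22), both the uniform norm of the integral term and its Lipschitz constant in $\phi$ are at most

$$
C\Big(q+\int_0^T(T-s)\,\pi(ds)\Big),
$$

with $C$ independent of $\mu_0$ and $\vartheta$. This bound tends to $0$ as $\mu_0\to\infty$. For large $\mu_0$, the maps $\mathcal S_\vartheta$ are therefore uniform contractions of $\mathcal B_M$ into itself. Their fixed points $\phi_\vartheta$ depend continuously on $\vartheta$, and they converge uniformly to $\psi_\vartheta$ as $\mu_0\to\infty$.

Each $\phi_\vartheta$ satisfies the differential equation and the initial condition in (9). Its terminal defect is

$$
\dot\phi_\vartheta(T)-a\phi_\vartheta(T)=\dot\psi_\vartheta(T)-a\psi_\vartheta(T)+\int_0^Te^{-a(T-s)}kq_{\phi_\vartheta}(s)\phi_\vartheta(s)\,ds,
$$

which is continuous in $\vartheta$. By (11), $G_{\phi_\vartheta}\to G_{\psi_\vartheta}$ uniformly, and $G_{\psi_\vartheta}$ is bounded and continuous on $(0,T]$. By (20) and (22), the defect therefore converges to $D(\vartheta)$ as $\mu_0\to\infty$.

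For large $\mu_0$ the defect has the four signs in (21), so it vanishes at three distinct values of $\vartheta$. The corresponding solutions of (9) are distinct, because $\dot\phi_\vartheta(0)=\dot\psi_\vartheta(0)$ is strictly increasing in $\vartheta$. Lemma 3.1 completes the proof. ∎

The three propositions together give the main result.

**Theorem 5.4 (Critical Level).** *Let $\xi$ be centered with finite variance, and let $\alpha\in(0,1)$. The game (3)–(5) has exactly one equilibrium for every choice of the parameters (6) if and only if $\alpha\ge\alpha^*(\xi)$.*

**Corollary 5.5 (Classes of Initial Distributions).** *The equilibrium is unique for all parameters (6) and all $\xi$ with a log-concave density if and only if $\alpha\ge1-1/e$. The same holds for log-concave survival functions. No $\alpha\in(0,1)$ gives uniqueness for all parameters and all $\xi$ of finite variance.*

*Proof.* The first two statements follow from Theorems 4.2 and 5.4. The third follows from (15), since $\mathbb P(\xi<0)$ can be arbitrarily close to $1$. ∎

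The dependence on the shape disappears for the expected shortfall, which can be defined [16] by

$$
\mathcal E_X(\alpha):=\min_{z\in\mathbb R}\Big\{z+\frac{\mathbb E(X-z)^+}{1-\alpha}\Big\}.
$$

**Corollary 5.6 (Expected Shortfall).** *Replace $\mathcal Q$ by $\mathcal E$ in (5). Then the game has exactly one equilibrium for every $\xi$ of finite variance, every $\alpha\in(0,1)$ and all parameters (6).*

*Proof.* Define $g$ and $h$ with $\mathcal E$ in place of $\mathcal Q$. The functional $\mathcal E$ commutes with increasing affine maps, and

$$
|\mathcal E_X(\alpha)-\mathcal E_{X'}(\alpha)|\le\mathbb E|X-X'|/(1-\alpha).
$$

This gives (2) with a different constant, and hence $h(0+)=0$. It also shows that $g$ is Lipschitz in $\sqrt\tau$, which gives (11).

If $X$ is centered and independent of an integrable variable $X'$, then $\lambda\mapsto\mathbb E(\lambda X+X'-z)^+$ is convex. By Jensen's inequality it is minimal at $\lambda=0$, so it is nondecreasing on $[0,\infty)$. Applying this to each of the two coefficients in $\theta\xi+\sqrt\theta N$ shows that $h$ is nondecreasing. With these properties, the proofs of Lemma 3.1 and Propositions 5.1 and 5.2 apply unchanged. ∎

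## 6 Illustrations

**Example 6.1 (Equal Means and Variances).** Let $\alpha=0.6$, which lies between $1/2$ and $1-1/e$. For a shifted exponential initial distribution, Proposition 5.3 gives parameters with at least three equilibria. Keep these parameters, and replace the initial distribution by any symmetric one with the same mean and variance. The equilibrium is then unique, even if the new population consists of two separated clusters. So the first two moments do not determine the number of equilibria.

**Example 6.2 (A Small Upper Cluster).** Let $\xi=1-\varepsilon$ with probability $\varepsilon$, and $\xi=-\varepsilon$ otherwise. By (15), $\alpha^*(\xi)\ge1-\varepsilon$. For $\varepsilon=0.02$, the levels $0.95$ and $0.975$ used in the Gaussian simulations of [7] both lie below the critical level.

**Example 6.3 (A Quantile Above the Mean Is Not Enough).** Let $\xi$ have the log-concave triangular density $2(\frac23-y)$ on $[-\frac13,\frac23]$. On this interval $S(y)=(\frac23-y)^2$. Hence $S(y)+S(-y)\ge8/9$ for all real $y$, and $\mathbb P(Y_\tau\le0)\le5/9$ for all $\tau$. For $\alpha>5/9$ we therefore have $G_\phi>0$ for every $\phi$. In other words, the quantile stays above the mean whatever gain the agents use.

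On the other hand, $\mathbb P(Y_\tau>y)=(\frac23-y)^2+\tau+O(\tau^3)$ as $\tau\to0$, uniformly for $|y|\le1/6$. At $\alpha=5/9$ this gives

$$
\frac{g(\tau)}{\tau}=\frac34+\frac{27}{64}\,\tau+O(\tau^2).
$$

This function is not nonincreasing, so $\alpha^*(\xi)>5/9$ by Lemma 3.2(a). For $5/9<\alpha<\alpha^*(\xi)$, some parameters give at least three equilibria although the quantile always exceeds the mean. In particular, the middle inequality in (15) can be strict for a log-concave density.

## 7 Conclusion

For the scalar game with a quantile-dependent cost coefficient and nondegenerate noise, uniqueness for all parameters is decided by the single number $\alpha^*(\xi)$. Its maximum over log-concave initial distributions is $1-1/e$, and its supremum over all distributions of finite variance is $1$.

Several questions remain open:

(a) For $\alpha<\alpha^*(\xi)$, which parameters give multiple equilibria? The construction above uses large $a$ and $\mu_0$ and small $q$.

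(b) Is there an analogue of (1) for vector states with general system matrices?

(c) For a skewed population, which of the equilibria arise as limits of finite population Nash equilibria?

## 8 Appendix

Let $f(y):=\tanh(y)/y$, with $f(0)=1$. This function is even and strictly decreasing on $[0,\infty)$.

**Lemma 8.1.** *Let $v>0$ and $0\le c\le v$. Put $\ell:=\log(\cosh v/\cosh c)$ and $\Delta:=f(c)-f(v)$. Then*

$$
\big(1+e^{-\max\{1,2v\}}\big)\,\Delta\le\frac{\ell}{1+\ell}.
$$

*Proof.* Fix $v$ and write $\varepsilon:=e^{-\max\{1,2v\}}$. As $c$ decreases from $v$ to $0$, $\ell$ increases from $0$ to $\log\cosh v$. Regarding $\Delta$ as a function of $\ell$, we have

$$
\frac{d\Delta}{d\ell}=\frac{-f'(c)}{\tanh c}=\frac{\sinh2c-2c}{c^2\sinh2c}=4\,\frac{\sum_{j\ge1}(2c)^{2j-2}/(2j+1)!}{\sum_{j\ge1}(2c)^{2j-2}/(2j-1)!}.
$$

A quotient of two everywhere convergent power series with positive coefficients is decreasing on $(0,\infty)$ if the quotients of the coefficients are decreasing [3]. Here the series are in $c^2$, and these quotients are $1/(2j(2j+1))$. So $d\Delta/d\ell$ decreases in $c$, and $\Delta$ is convex in $\ell$.

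The function $\ell/(1+\ell)$ is concave, and both sides of the claimed inequality vanish at $\ell=0$. It therefore suffices to treat the other endpoint, $c=0$.

There $\ell=\log\cosh v$ and $\Delta=n/(1+n)$, where $n:=v\coth v-1$. The claim becomes

$$
\varepsilon\,n\,(1+\ell)\le\ell-n. \tag{23}
$$

With $z:=\tanh v=v/(1+n)$, we have $\ell=\sum_{j\ge1}z^{2j}/(2j)$ and $n=\sum_{j\ge1}z^{2j}/(2j+1)$. Hence

$$
\ell-n\ge\frac{z^2}6=\frac{v^2}{6(1+n)^2}.
$$

By the elementary bounds $n\le v^2/3$ and $\ell\le v^2/2$, inequality (23) follows from

$$
P(v):=2\big(1+v^2/2\big)\big(1+v^2/3\big)^2\le e^{\max\{1,2v\}}.
$$

For $v\le1/2$ we have $P(v)\le P(1/2)=169/64<e$. The bound extends to $v\ge1/2$ because

$$
\frac{P'(v)}{P(v)}=\frac{v}{1+v^2/2}+\frac{4v/3}{1+v^2/3}\le\frac1{\sqrt2}+\frac2{\sqrt3}<2.\qquad∎
$$

**Lemma 8.2 (Single Crossing).** *Let $\xi$ be centered, with a continuous, positive, strictly decreasing and log-concave survival function $S$. Let $0<\beta<1/e$ and $c>0$, and define $W$ by (16). For every $x>0$, $W'(x)\ge0$ implies $W(x)>0$.*

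*Proof.* Replacing $\xi$ by $\xi/x$ and $c$ by $cx$, we may take $x=1$. If $S(1)\ge\beta$, then $W(1)>0$ at once. So assume $S(1)<\beta$.

*Step 1: reduction to $W'(1)=0$.* The hypothesis reads

$$
S(-1)-\beta\ge e^{2c}\,(\beta-S(1)). \tag{24}
$$

In particular, $S(y_0)=\beta$ for some $y_0\in(-1,1)$. Since $(y-y_0)(S(y)-\beta)\le0$ for all $y$, the quantity

$$
e^{-cy_0}W(1)=\int_{-1}^1e^{c(y-y_0)}(S(y)-\beta)\,dy
$$

is nonincreasing in $c$. It is therefore enough to prove $W(1)>0$ after increasing $c$ until equality holds in (24).

*Step 2: comparison with an exponential distribution.* Choose $A,\rho>0$ such that $Ae^{-\rho y}$ agrees with $S(y)$ at $y=\pm1$. Put

$$
v:=\rho-c>-c,\qquad\Lambda:=-\log A,\qquad\Delta:=f(c)-f(v).
$$

Equality in (24) means that

$$
A\cosh v=\beta\cosh c. \tag{25}
$$

Consequently

$$
\int_{-1}^1e^{cy}(Ae^{-\rho y}-\beta)\,dy=2Af(v)\cosh v-2\beta f(c)\cosh c=-2\beta\Delta\cosh c.
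$$

By log-concavity, $S(y)\ge Ae^{-\rho y}$ on $[-1,1]$, and the reverse inequality holds outside this interval. Hence $I:=\int_{-1}^1(S(y)-Ae^{-\rho y})\,dy$ is nonnegative. Using $e^{cy}\ge e^{-c}$ on $[-1,1]$, we obtain

$$
e^cW(1)\ge I-\beta(1+e^{2c})\,\Delta. \tag{26}
$$

Let $\zeta$ have the survival function $S_\zeta(y)=\min\{1,Ae^{-\rho y}\}$. Its mean is $(1-\Lambda)/\rho$. On $[-1,1]$ we have $S_\zeta(y)=Ae^{-\rho y}$, and elsewhere $S\le S_\zeta$. Since $\mathbb E\xi=0$,

$$
\frac{\Lambda-1}{\rho}=\mathbb E\xi-\mathbb E\zeta=\int_{\mathbb R}(S-S_\zeta)\,dy\le I. \tag{27}
$$

*Step 3: conclusion.* If $v<c$, then $|v|<c$, so $\Delta<0$ and (26) gives $W(1)>0$.

Suppose that $v\ge c$, and let $\ell=\log(\cosh v/\cosh c)\ge0$. By (25), $\Lambda=\ell-\log\beta>1+\ell$. Also $\rho\le\Lambda$, because $Ae^\rho=S(-1)\le1$. Thus (27) gives

$$
I\ge1-\frac1\Lambda>\frac{\ell}{1+\ell}.
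$$

By (25) again,

$$
\beta(1+e^{2c})=S(-1)(1+e^{-2v})\le1+e^{-2v}.
$$

If $2v\le1$, we also have $\beta(1+e^{2c})\le(1+e)/e=1+e^{-1}$. So in all cases $\beta(1+e^{2c})\le1+e^{-\max\{1,2v\}}$. Lemma 8.1 now yields

$$
\beta(1+e^{2c})\,\Delta\le\frac{\ell}{1+\ell}<I,
$$

and $W(1)>0$ follows from (26). ∎
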